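\documentclass[12pt,a4paper]{article}
\usepackage[margin=21mm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\bs}{\beta^\star}
\newcommand{\bo}{\hat\beta^{o}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Oracle Properties of Distributed $L^k$-Quantile Regression in High Dimensions for Any Number of Machines, with Exact Communication Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atanane, Mkhadri and Oualkacha (2026) proved the oracle property of a SCAD-penalized surrogate loss estimator for distributed $L^k$-quantile regression, $1<k\le2$, with the dimension $p$ and the number of machines $V$ fixed. We remove both restrictions. Let $n$ be the local sample size and $m$ the number of active covariates. If $m\log(p\vee n)=o(n^{k-1})$, the iterated estimator converges geometrically to the pooled oracle estimator, with no smoothing and no upper bound on $V$. The exponent $k-1$ cannot be increased. Rounding the loss near zero on one machine gives the oracle property under $m\log(p\vee n)=o(n)$. For fixed $p$ and $k<2$, we find exactly how many machines $T$ rounds can serve. The estimator has the oracle limit law if and only if $V=o(V_T)$, where $V_T=n^T$ for $k>3/2$, $V_T=(n/\log n)^T$ for $k=3/2$, and $V_T$ is an explicit smaller power of $n$ for $k<3/2$.
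\end{abstract}

\section{Introduction}

When $N=nV$ observations are stored on $V$ machines, an estimator should be as accurate as the pooled fit and should need few exchanges of information. The communication-efficient surrogate likelihood (CSL) pursues this goal by minimizing one machine's loss plus a linear correction built from the global gradient \citep{SSZ,WKSZ,JLY,FGW}. Its standard analysis compares local and global Hessians and requires a smooth loss.

Several works combine surrogate losses with variable selection. \citet{LMT} obtained the oracle property and geometric convergence for nonconvex penalties, using local linear approximation and a homotopy method. \citet{ZZY} proved a distributed oracle property for a convolution-smoothed rank loss when $m^2\log p=o(n)$, where $m$ is the sparsity and $p$ the dimension. For quantile regression, \citet{CLMY} and \citet{WS} pass to a least squares problem, and \citet{TBZ} smooth both the local and the global loss.

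$L^k$-quantile regression lies between quantile and expectile regression \citep{JLZ}. For $\tau\in(0,1)$ and $1<k\le2$, its loss is
\[
\ell(x)=\Psi_\tau(x)|x|^k,\qquad \Psi_\tau(x)=|\tau-\mathbf 1\{x<0\}|.
\]
\citet{HCZG} studied penalized estimation on a single machine, and \citet{GW} used projected scores for distributed inference on a low-dimensional parameter. For $k<2$ the curvature of $\ell$ is unbounded at zero, and for $k\le3/2$ it is not locally square integrable. The effect of this singularity on the Bahadur remainder of the centralized $L^k$ estimator was determined by \citet{Arc}.

The closest work is \citet{AMO}, who introduced the SCAD-penalized $\mathrm{CSL}^k$ estimator. Their Theorem~1 gives consistency, sparsity and asymptotic normality for fixed $p$ and fixed $V$. It assumes that the pilot residuals are i.i.d.\ with the same conditional density as the errors, which generally fails for a pilot computed from the data. They leave the high-dimensional case open.

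We prove three results. Theorem~\ref{t1} gives the oracle property with $p\gg N$ allowed, $V$ arbitrary and a data-dependent pilot. The signals need only exceed the pooled noise level $\sqrt{\log(p\vee n)/N}$ by a diverging factor. With the original loss, the iterates converge to the pooled oracle estimator itself when $m\log(p\vee n)=o(n^{k-1})$. With the local loss rounded near zero, the oracle property holds when $m\log(p\vee n)=o(n)$. Theorem~\ref{t2} shows that the exponent $k-1$ is sharp for the original loss. Theorem~\ref{t3} gives, for fixed $p$, a necessary and sufficient condition on $V$ for each number of rounds. To our knowledge, none of these conclusions was available for $1<k<2$.

Some tools are borrowed. Decreasing penalty levels follow \citet{WLZ} and \citet{LMT}. Comparison with the oracle estimator follows \citet{FXZ}, and the count of selected variables follows \citet{ZH}. The use of different local and global losses comes from \citet{TBZ} and \citet{LSZ}. The main new step in Theorem~\ref{t1} is a Lipschitz bound for gradient increments with one endpoint at the oracle estimator. It holds although the empirical Hessian is unbounded, because the oracle residuals stay away from zero. We prove the latter by a leave-one-out comparison of the kind used by \citet{EK}.

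Section~\ref{s2} defines the model and the surrogate loss, and Section~\ref{s3} gives the algorithm. Section~\ref{s4} states the results and Section~\ref{s5} discusses their limits. The proofs are in the Appendix.

\section{Methodology}\label{s2}

Let $(X_i,Y_i)$, $i\le N=nV$, be i.i.d.\ copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with
\[
Y=X^\top\bs+\varepsilon,\qquad S=\supp\bs,\qquad m=|S|\ge1 .
\]
Each machine holds $n$ observations, and the first holds those with $i\le n$. For $M\in\{n,N\}$, let $\E_M$ denote the average over $i\le M$. The norm $\|\cdot\|$ is Euclidean.

Put $\psi=\ell'$ and $\psi_0=\psi$. For $0<b\le1/2$, let
\[
\psi_b(x)=k\Psi_\tau(x)\,x\,(|x|\vee b)^{k-2}.
\]
Thus $\psi_b=\psi$ outside $(-b,b)$, and the rounded loss $\ell_b(x)=\int_0^x\psi_b$ is strictly convex. Write $\R^b_M(\beta)=\E_M\ell_b(Y-X^\top\beta)$ and $\R_M=\R^0_M$. The surrogate loss at $\beta^t$ is
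\begin{equation}\label{sur}
F_t(\beta)=\R_n^b(\beta)+\{\nabla\R_N(\beta^t)-\nabla\R^b_n(\beta^t)\}^\top\beta .
\end{equation}
The global gradient is never rounded. For $b=0$, \eqref{sur} is the $\mathrm{CSL}^k$ loss.

The SCAD penalty \citep{FL} with parameter $a>2$ and level $\lambda$ has derivative $\lambda w(x/\lambda)$ at $|x|$, where
\[
w(x)=\min\{1,(a-|x|)_+/(a-1)\}.
\]
We use its local linear approximation (LLA) \citep{ZL}. The benchmark is the pooled oracle estimator $\bo$, which minimizes $\R_N$ over vectors supported in $S$.

\section{A Continuation Algorithm}\label{s3}

When $p>n$, the surrogate problem can be unbounded below at a small penalty level. We therefore start at a level $\lambda_0$ suited to $n$ observations and decrease it to a level $\lambda$ suited to $N$ observations.

\begin{algorithm}[H]
\caption{Iterated SCAD-penalized $\mathrm{CSL}^k$}\label{alg}
\begin{algorithmic}[1]
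\REQUIRE pilot $\beta^0$, $b\ge0$, $J\ge1$, $\theta\in(0,1/2]$, and levels $\lambda_t=\max(\lambda,\lambda_0\theta^t)$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Broadcast $\beta^t$ and average the local gradients to obtain $\nabla\R_N(\beta^t)$.
\STATE On the first machine, set $(\beta',\mu')=(\beta^t,\lambda_t)$ and repeat $J$ times:
\[
\beta'\leftarrow\arg\min_{\beta\in\mathbb R^p}\Big\{F_t(\beta)+\lambda_{t+1}\sum_{l=1}^pw(\beta'_l/\mu')|\beta_l|\Big\},\qquad \mu'\leftarrow\lambda_{t+1}.
\]
\STATE Set $\beta^{t+1}=\beta'$.
\ENDFOR
\ENSURE $\beta^T$.
\end{algorithmic}
\end{algorithm}

In each round, every machine receives and sends one vector in $\mathbb R^p$. The SCAD estimator of \citet{AMO} is the case $b=0$, $J=T=1$, $\lambda_0=\lambda$.

\section{Asymptotic Theory}\label{s4}

Limits are taken as $n\to\infty$ with $k,\tau,a$ fixed. Unless stated otherwise, $V,p,m$, the law of $(X,Y)$ and the nonrandom tuning parameters may depend on $n$. Put
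\[
L=\log(p\vee n),\qquad d_M=m\log(p\vee M),\qquad h_N=\sqrt{d_N/N},
\]
\[
H=\E[\psi'(\varepsilon)XX^\top],\qquad \Omega=\E[\psi(\varepsilon)^2XX^\top],\qquad \widetilde\Sigma=H_{SS}^{-1}\Omega_{SS}H_{SS}^{-1}.
\]
For $0<h\le1/2$, define
\[
\sigma(h)=\begin{cases}h^{k-3/2},&k<3/2,\\ \sqrt{\log(1/h)},&k=3/2,\\ 1,&k>3/2.\end{cases}
\]
The constants $K\ge1$ and $q>2$ below do not depend on $n$.

\begin{assumption}\label{a1}
Almost surely, $\E[\psi(\varepsilon)\mid X]=0$, $\E[|\varepsilon|^{q(k-1)}\mid X]\le K$, and $\varepsilon$ has a conditional density $f(\cdot\mid X)$ that is bounded by $K$ and $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
For every unit vector $v$, $\E\exp\{(X^\top v)^2/K\}\le2$ and $\E(X^\top v)^2\ge1/K$.
\end{assumption}

\begin{assumption}\label{a3}
$L=o(n^{1-2/q})$, $d_n=o(n)$, and $\zeta_N:=h_N^2\sigma(h_N)=o(N^{-1/2})$.
\end{assumption}

\begin{assumption}\label{a4}
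The levels satisfy $\lambda\le\lambda_0$ and
\[
\sqrt{L/N}=o(\lambda),\qquad \lambda=o\big(\min_{l\in S}|\bs_l|\big),\qquad \sqrt{L/n}=o(\lambda_0),\qquad \sqrt m\,\lambda_0\to0.
\]
The pilot is either the local LASSO, $\arg\min_\beta\{\R^b_n(\beta)+\lambda_0\|\beta\|_1\}$, or any estimator with $|\supp\beta^0|\le Km$ and $\|\beta^0-\bs\|\le\sqrt m\lambda_0$ with probability tending to one.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} allows heteroscedasticity and, for $k<3/2$, Cauchy tails. The last condition in Assumption~\ref{a3} involves the total sample size and becomes easier as $V$ grows. It reads $d_N^2=o(N)$ for $k>3/2$ and $d_N=o(N^{(2k-1)/(2k+1)})$ for $k<3/2$. For $k<3/2$ it is automatic in case (a) below.
\end{remark}

\begin{theorem}[Oracle properties in high dimensions]\label{t1}
Let Assumptions~\ref{a1}--\ref{a4} hold, with $V\ge1$ arbitrary. Consider either case:
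\begin{enumerate}[(a)]
\item $b=0$ and $d_n=o(n^{k-1})$; put $\rho_n=\sqrt{d_n/n}+d_n/n^{k-1}$;
\item $d_n/n\le b\le\sqrt{d_n/n}$; put $\rho_n=\sigma(b)\sqrt{d_n/n}$.
\end{enumerate}
Suppose that $\rho_n=o(\theta)$, $J\ge\log_2(1/\theta)$ and
\begin{equation}\label{rounds}
T\ge 2+\frac{\log(\sqrt{mN}\,\lambda_0)}{\log(1/\theta)}.
\end{equation}
Then the following hold.
\begin{enumerate}[(i)]
\item \textbf{Convergence.} With probability tending to one, every subproblem has a unique solution and
\[
\|\beta^t-\bo\|\le C\sqrt m\,\lambda_0\theta^{t-1}+\zeta\qquad\text{for all }t\ge0.
\]
Here $C$ is a constant, $\zeta=0$ in case (a), and $\zeta=o(N^{-1/2})$ in case (b).
\item \textbf{Sparsity.} $\PP(\supp\beta^T=S)\to1$.
\item \textbf{Consistency.} $\|\beta^T-\bo\|=o_p(N^{-1/2})$ and $\|\beta^T-\bs\|=O_p(\sqrt{m/N})$.
\item \textbf{Asymptotic normality.} For any nonrandom unit vectors $v\in\mathbb R^m$,
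\[
\sqrt N\,v^\top\widetilde\Sigma^{-1/2}(\beta^T_S-\bs_S)\xrightarrow{\mathcal D}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In both cases $\rho_n\to0$. Hence $\theta=1/2$ and $J=1$ are always allowed, and $O(\log N)$ rounds suffice. If $\rho_n\le n^{-c}$ and $V\le n^{c'}$, the choice $\theta=n^{-c/2}$ needs at most $\lceil2+(1+c')/c\rceil$ rounds. In case (b) the condition on the local sample size is linear in $m$. For comparison, the condition of \citet{ZZY} for their smoothed loss is quadratic in $m$.
\end{remark}

The next theorem shows that the gap between the two cases is real.

\begin{theorem}[Sharpness of the exponent $k-1$]\label{t2}
Let $1<k<2$, $\tau=1/2$, $p=m$ and $\bs=(1,\dots,1)^\top$. Let $X\sim\mathcal N(0,I_m)$ and $\varepsilon\sim\mathcal N(0,1)$ be independent. Suppose that $m/n^{k-1}\to\infty$, $m\log n=o(n)$ and $V=n^{100}$. Run Algorithm~\ref{alg} with $b=0$, any $\theta$ and $J$, levels as in Assumption~\ref{a4}, and $\beta^0=\bs+n^{-10}(1,0,\dots,0)^\top$. Then $\|\bo-\bs\|=O_p(n^{-50})$, but
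\[
\PP\Big(\min_{t\le T}\|\beta^t-\bs\|\ge n^{-12}\Big)\to1\qquad\text{whenever }T=o(m/n^{k-1}).
\]
\end{theorem}

This example satisfies Assumptions~\ref{a1}--\ref{a4}. If $m\asymp n^{k-1+c}$ with $0<c<2-k$, the original loss needs at least of order $n^c$ rounds. The rounded loss needs a bounded number.

We now fix the dimension. Put $V_T=n^T$ for $k>3/2$ and $V_T=(n/\log n)^T$ for $k=3/2$. For $k<3/2$ put $V_T=n^{e_T}$, where
\[
e_0=0,\qquad e_{t+1}=\max\{(k-\tfrac12)(1+e_t),\ e_t+2k-2\}.
\]
We say that $\beta^T$ has the \emph{oracle property} if $\PP(\supp\beta^T=S)\to1$ and $\sqrt N(\beta^T_S-\bs_S)\xrightarrow{\mathcal D}\mathcal N(0,\widetilde\Sigma)$.

\begin{theorem}[Exact communication threshold]\label{t3}
Fix $p$ and the law of $(X,Y)$. Take $b=0$, $J=1$ and $\lambda_0=\lambda$, with $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Let $T\ge1$ and $\beta^0-\bs=O_p(n^{-1/2})$.
\begin{enumerate}[(i)]
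\item \textbf{Weak moments.} Assume only that $\PP(\varepsilon=0)=0$, $\E[\psi(\varepsilon)X]=0$, $\E XX^\top$ is nonsingular, and $\E[(|\varepsilon|^{k-2}+|\varepsilon|^{2k-2})\|X\|^2]<\infty$. If $T\ge c\log V$ for some fixed $c>0$, then $\beta^T$ has the oracle property.
\item \textbf{Sufficiency.} Let Assumptions~\ref{a1} and \ref{a2} hold and fix $T$. If $V=o(V_T)$, then $\beta^T$ has the oracle property.
\item \textbf{Necessity.} Let Assumptions~\ref{a1} and \ref{a2} hold and fix $T$. Suppose that $k<2$ and $f(0\mid X)>0$ a.s. Let $\beta^0$ be the first machine's own SCAD fit, obtained by one LLA step from its unpenalized fit. Then $\beta^T$ has the oracle property only if $V=o(V_T)$, and it is $\sqrt N$-consistent only if $V=O(V_T)$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $V$ fixed and $T=1$, part (i) gives the conclusions of \citet[Theorem~1]{AMO} for random designs. It uses no assumption on the pilot residuals and yields the pooled covariance. Parts (ii) and (iii) show that, for $k<3/2$, their one-round estimator started from the local SCAD fit has the oracle property exactly when $V=o(n^{k-1/2})$. For $k=1.2$, the thresholds for one, two and three rounds are $n^{0.7}$, $n^{1.19}$ and $n^{1.59}$. For $k=1.8$ they are $n$, $n^2$ and $n^3$.
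\end{remark}

\section{Discussion}\label{s5}

The singular curvature of the $L^k$ loss puts no limit on the number of machines once the surrogate step is iterated. It has two other effects. It limits the sparsity for which convergence is fast to about $n^{k-1}$, and for $k\le3/2$ it reduces the gain from each round.

Theorem~\ref{t1} assumes a sub-Gaussian random design and a Lipschitz error density, whereas \citet{AMO} allow a deterministic design in fixed dimension. Like their theorem, ours concern exact minimization on one machine. We do not analyze finitely many ADMM steps, averaging of local solutions, or the adaptive LASSO. The lower bounds concern this estimator and not all communication protocols. Theorem~\ref{t2} uses a particular deterministic pilot, and we have not proved the same slowdown for the local LASSO pilot.

\appendix
\section{Proofs}

Write $\alpha=k-1$, $\xi_M=\E_M[\psi(\varepsilon)X]$ and $\chi_h(x)=(|x|\vee h)^{\alpha-1}$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $V$. ``With high probability'' (w.h.p.) means with probability tending to one. Under Assumption~\ref{a1}, direct integration gives
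\begin{equation}\label{chi}
\sup_x\E[\chi_h(\varepsilon-x)^2\mid X]\le C\sigma(h)^2,\qquad h^{\alpha-1/2}\le C\sigma(h).
\end{equation}
For $x\ne0$ and all $y$,
\begin{equation}\label{tay}
|\psi(x)-\psi(x-y)-\psi'(x)y|\le C|x|^{\alpha-1}|y|\min(1,|y/x|).
\end{equation}
This is Taylor's formula when $|y|\le|x|/2$, and follows from the $\alpha$-H\"older continuity of $\psi$ otherwise. Since $d_N\le d_n(1+\log V)$,
\begin{equation}\label{mono}
d_N/N\le d_n/n,\qquad d_N/N^\alpha\le Cd_n/n^\alpha .
\end{equation}

In Lemmas~\ref{l1}--\ref{l3}, Assumptions~\ref{a1}--\ref{a3} hold and $s=C_0m$ for a fixed positive integer $C_0$. Put $\|z\|_{(s)}=\max_{|I|\le s}\|z_I\|$ and
\[
\mathcal U_R=\{u:\ |S\cup\supp u|\le s,\ \|u\|\le R\}.
\]
By Assumption~\ref{a2} and a union bound, w.h.p.
\begin{equation}\label{xmax}
\max_{i\le M}\|X_i\|_{(2s)}^2\le Cd_M .
\end{equation}

\begin{lm}\label{l1}
Let $g$ be a nonrandom function whose supremum norm and total variation are at most $B$, and suppose $\sup_x\E[g(\varepsilon-x)^2\mid X]\le\varsigma^2$. Let $j\in\{1,2\}$. Then w.h.p., for all $u\in\mathcal U_1$ and all $2s$-sparse unit vectors $v$,
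\[
\big|(\E_M-\E)[g(\varepsilon-X^\top u)(X^\top v)^j]\big|\le C\big(\varsigma\sqrt{d_M/M}+Bd_M/M\big).
\]
\end{lm}

\subsubsection*{Proof of Lemma~\ref{l1}}
At the cost of a factor $2$, restrict $v$ to $1/4$-nets of the unit spheres of the relevant coordinate subspaces. For each support, take an $M^{-2}$-net of the corresponding part of $\mathcal U_1$. There are at most $e^{Cd_M}$ pairs $(u',v)$ of net points. For each pair, $Z=g(\varepsilon-X^\top u')(X^\top v)^j$ satisfies $\E|Z|^r\le r!\,C^r\varsigma^2B^{r-2}$ for $r\ge2$. Bernstein's inequality and a union bound prove the claim on the nets.

Let $u'$ approximate $u$. By \eqref{xmax}, $|X_i^\top(u-u')|\le1/M$ for all $i\le M$. Let $\bar g(x)$ be the variation of $g$ on $[x-1/M,x+1/M]$. Then $\bar g\le B$ and $\int\bar g\le2B/M$, so the first two conditional moments of $\bar g(\varepsilon-x)$ are at most $2KB/M$ and $2KB^2/M$. The same Bernstein argument gives
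\[
\E_M[\bar g(\varepsilon-X^\top u')|X^\top v|^j]\le CBd_M/M
\]
on the nets. This bounds the change in the empirical mean from $u'$ to $u$. The expectation changes by at most $CBM^{-2}$, since $\int|g(y-x)-g(y-x')|\,dy\le B|x-x'|$. \done

\medskip
Call $\bar\beta$ an \emph{anchor} if it is supported in $S$ and $\|\bar\beta-\bs\|\le1/2$. Define
\[
G_M^h(\bar\beta,u)=\nabla\R^h_M(\bar\beta+u)-\nabla\R^h_M(\bar\beta)=\int_0^1\E_M\big[\psi_h'\big(Y-X^\top(\bar\beta+tu)\big)XX^\top u\big]dt .
\]
Let $G(\bar\beta,u)$ be the expectation of $G^0_M(\bar\beta,u)$, computed with the arguments held fixed. Put
\[
\pi_M(h)=\sigma(h)\sqrt{d_M/M}+h^{\alpha-1}d_M/M .
\]

\begin{lm}\label{l2}
There are constants $\kappa\in(0,1]$ and $\Lambda>1$, independent of $C_0$, with the following properties. For any nonrandom $h\in(0,1/2]$, w.h.p., for all anchors $\bar\beta$ and all $u\in\mathcal U_{1/2}$:
\begin{enumerate}[(i)]
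\item $\|G(\bar\beta,u)\|\le(\Lambda-1)\|u\|$, $\|G(\bs,u)-Hu\|\le C\|u\|^2$, and the eigenvalues of $H$ and $\Omega$ lie in $[c,C]$;
\item $u^\top G_M^b(\bar\beta,u)\ge\kappa\|u\|^2$ for every $b\in[0,1/2]$, and this remains true if the term of any one observation is deleted;
\item $\|G^h_M(\bar\beta,u)-G(\bar\beta,u)\|_{(s)}\le C\{\pi_M(h)+h^k\}\|u\|$;
\item $\|G^0_M(\bar\beta,u)-G(\bar\beta,u)\|_{(s)}\le C\pi_M(h)(\|u\|+h)$;
\item if $\min_{i\le M}|Y_i-X_i^\top\bar\beta|\ge2h$, then $\|G^0_M(\bar\beta,u)-G(\bar\beta,u)\|_{(s)}\le C\{\pi_M(h)+h^\alpha\}\|u\|$.
\end{enumerate}
\end{lm}

\subsubsection*{Proof of Lemma~\ref{l2}}
(i) The function $\psi'$ is the sum of an integrable function and a bounded Lipschitz function. Since $f$ is bounded and Lipschitz, so is $x\mapsto\E[\psi'(\varepsilon-x)\mid X]$. With Assumption~\ref{a2}, this gives both inequalities and the upper bound on $H$. The moment condition bounds $\Omega$. The lower bounds follow from $\PP(|\varepsilon|\le C\mid X)\ge1/2$ and $\PP(|\varepsilon|\ge1/(4K)\mid X)\ge1/2$.

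(ii) By Cauchy--Schwarz, there is a constant $R_0\ge1$ such that
\[
\E[\mathbf 1\{|\varepsilon-X^\top u|\le R_0\}(X^\top v)^2]\ge1/(2K)\qquad\text{for }\|u\|\le1=\|v\|.
\]
By Lemma~\ref{l1}, the empirical version is at least $1/(3K)$ for $u\in\mathcal U_1$ and $2s$-sparse $v$. By \eqref{xmax}, one observation contributes at most $Cd_M/M=o(1)$. It remains to note that $\psi_b'\ge c\,\mathbf 1_{[-R_0,R_0]}$ a.e., uniformly in $b$.

(iii) Apply Lemma~\ref{l1} with $g=\psi_h'$, $j=2$, $B=Ch^{\alpha-1}$ and $\varsigma=C\sigma(h)$. It bounds the operator norm of every $2s\times2s$ principal block of the centered weighted Gram matrix. Hence
\begin{equation}\label{cen1}
\|G_M^h-\E G^h_M\|_{(s)}\le C\pi_M(h)\|u\|.
\end{equation}
The function $g_h=\psi-\psi_h$ vanishes outside $(-h,h)$, and its supremum norm and variation are at most $Ch^\alpha$. Since $f$ is Lipschitz, $x\mapsto\E[g_h(\varepsilon-x)\mid X]$ is $Ch^k$-Lipschitz. Thus $\|\E G^h_M-G\|\le Ch^k\|u\|$.

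(iv) Apply Lemma~\ref{l1} to $g_h$ with $j=1$ and $\varsigma=Ch^{\alpha+1/2}\le Ch\sigma(h)$. This gives
\begin{equation}\label{cen2}
\sup_{u\in\mathcal U_1}\|(\E_M-\E)[g_h(\varepsilon-X^\top u)X]\|_{(s)}\le Ch\pi_M(h).
\end{equation}
Combine this bound, at both endpoints, with \eqref{cen1}.

(v) Let $r_i=Y_i-X_i^\top\bar\beta$. Then $g_h(r_i)=0$, and $g_h(r_i-X_i^\top u)\neq0$ forces $|X_i^\top u|\ge h$. Therefore
\[
|g_h(r_i)-g_h(r_i-X_i^\top u)|\le Ch^{\alpha-1}|X_i^\top u|\,\mathbf 1\{|r_i-X_i^\top u|<h\}.
\]
Lemma~\ref{l1} with $g=\mathbf 1_{(-h,h)}$ gives $\E_M[\mathbf 1\{|r-X^\top u|<h\}(X^\top v)^2]\le C(h+d_M/M)$ for sparse unit $v$. By Cauchy--Schwarz, $\|G^0_M-G^h_M\|_{(s)}\le Ch^{\alpha-1}(h+d_M/M)\|u\|$. Now use (iii). \done

\begin{lm}\label{l3}
\begin{enumerate}[(i)]
\item $\|\xi_n\|_\infty=O_p(\sqrt{L/n})$.
\item W.h.p.\ $\bo$ is unique. Moreover $\|\bo-\bs\|=O_p(\sqrt{m/N})$, and
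\[
\|\bo_S-\bs_S-H_{SS}^{-1}\xi_{N,S}\|=o_p(N^{-1/2}),\qquad \|\bo-\bs\|_\infty+\|\nabla\R_N(\bo)\|_\infty=O_p(\sqrt{L/N}).
\]
\item If $d_n=o(n^\alpha)$, then for fixed $\eta>0$, $M\in\{n,N\}$ and $\bar\beta\in\{\bs,\bo\}$,
\[
\limsup_n\PP\Big(\min_{i\le M}|Y_i-X_i^\top\bar\beta|<2\eta/M\Big)\le4K\eta .
\]
\end{enumerate}
\end{lm}

\subsubsection*{Proof of Lemma~\ref{l3}}
(i) We show that, for any $2p$ nonrandom vectors $v_j$ of bounded norm,
\begin{equation}\label{score}
\max_j|v_j^\top\xi_M|=O_p(\sqrt{L/M}).
\end{equation}
Truncate $\psi(\varepsilon)$ at $B=\sqrt{M/L}$. The probability that some observation is affected is at most $CMB^{-q}\to0$. The bias is at most $C/B$. Bernstein's inequality, with variance $C$ and scale $CB$, and a union bound give \eqref{score}.

(ii) We have $\E\|\xi_{N,S}\|^2\le Cm/N$. Lemmas~\ref{l2}(ii) and \ref{lconv} then give $\hat u:=\bo-\bs=O_p(\sqrt{m/N})$ in norm. Lemma~\ref{l2}(ii) also shows that the design columns in $S$ are linearly independent, so strict convexity of $\ell$ gives uniqueness.

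Since $\pi_N(h_N)\le Ch_N\sigma(h_N)$, Lemma~\ref{l2}(i) and (iv) with $h=h_N$ yield
\[
\|\nabla\R_N(\bo)+\xi_N-H\hat u\|_{(s)}=O_p(\zeta_N)=o_p(N^{-1/2}).
\]
On $S$ the gradient vanishes, which proves the expansion. Substituting it back gives, uniformly in $l$,
\[
\nabla_l\R_N(\bo)=-\xi_{N,l}+H_{lS}H_{SS}^{-1}\xi_{N,S}+o_p(N^{-1/2}).
\]
Both supremum norm bounds now follow from \eqref{score}.

(iii) For $\bs$, use the density bound. For $\bo$, let $\hat\beta^{(i)}$ be an oracle estimator computed without observation $i$. Put $r_i=Y_i-X_i^\top\bo$ and $h=2\eta/M$. At $\bo$, the gradient on $S$ of $N^{-1}\sum_{j\ne i}\ell(Y_j-X_j^\top\beta)$ is $\psi(r_i)X_{i,S}/N$. Use \eqref{xmax} and Lemmas~\ref{l2}(ii) and \ref{lconv}. W.h.p., every $i$ with $|r_i|<h$ satisfies $\|\hat\beta^{(i)}-\bo\|\le Ch^\alpha\sqrt{d_N}/N$, and hence
\[
|Y_i-X_i^\top\hat\beta^{(i)}|\le h+Ch^\alpha d_N/N .
\]
Given $X_i$ and the other observations, $Y_i-X_i^\top\hat\beta^{(i)}$ has density at most $K$. The probabilities of the displayed events, summed over $i\le M$, are thus at most $4K\eta+C\eta^\alpha d_NM^{1-\alpha}/N$. The last term is $O(d_N/N^\alpha)=o(1)$ by \eqref{mono}. \done

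\medskip
The next lemma is deterministic and holds for any integer $s$.

\begin{lm}\label{l4}
Let $F$ be $\R_n^b$ plus a linear function, and let $\bar\beta$ be supported in $S$. Suppose that
\begin{equation}\label{curv}
u^\top G^b_n(\bar\beta,u)\ge\kappa\|u\|^2,\qquad\|G_n^b(\bar\beta,u)\|_{(s)}\le\Lambda\|u\|\qquad\text{for }u\in\mathcal U_R.
\end{equation}
Let $A\supset S$, and let the weights $\omega_l\ge0$ equal $\mu>0$ outside $A$. Suppose that $\nabla F(\bar\beta)=y+z$ with $\|y\|_\infty\le\mu/2$. Put
\[
r=(\|z\|_{(s)}+\|y_A\|+\|\omega_S\|)/\kappa,\qquad s_+=4(\Lambda r+\|z\|_{(s)})^2/\mu^2 .
\]
If $r<R$ and $|A|+s_+<s$, then $F(\beta)+\sum_l\omega_l|\beta_l|$ has a unique minimizer $\tilde\beta$ on $\mathbb R^p$. It satisfies $\|\tilde\beta-\bar\beta\|\le r$ and $|\supp\tilde\beta\setminus A|\le s_+$.
\end{lm}

\subsubsection*{Proof of Lemma~\ref{l4}}
Let $\tilde\beta=\bar\beta+u$ minimize the objective over the compact set $\bar\beta+\mathcal U_R$. Along $\bar\beta+tu$, the left derivative at $t=1$ is nonpositive. Hence
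\[
\kappa\|u\|^2\le-u^\top(y+z)+\sum_{l\in S}\omega_l|u_l|-\sum_{l\notin S}\omega_l|u_l|\le\kappa r\|u\|,
\]
and $\|u\|\le r<R$.

Let $\mathcal E=\{l\notin A:|\nabla_lF(\tilde\beta)|\ge\mu\}$. The vector $\nabla F(\tilde\beta)-y$ has entries of size at least $\mu/2$ on $\mathcal E$, and its $\|\cdot\|_{(s)}$ norm is at most $\Lambda r+\|z\|_{(s)}$. So $\min(|\mathcal E|,s)\le s_+$, which gives $|\mathcal E|\le s_+$ and $|A\cup\mathcal E|<s$.

A nonzero coordinate outside $A$ can be perturbed within the constraint set, so it belongs to $\mathcal E$. Thus the sparsity constraint is slack, and every coordinate can be perturbed separately. The KKT conditions hold in all coordinates, and $\tilde\beta$ is a global minimizer.

Since $\ell_b$ is strictly convex, all global minimizers have the same fitted values and the same gradient. All are therefore supported in $A\cup\mathcal E$. By \eqref{curv}, these design columns are linearly independent, which proves uniqueness. \done

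\begin{lm}\label{l5}
Fix $p$ and the law of $(X,Y)$, and let Assumptions~\ref{a1} and \ref{a2} hold. Put
\[
\Delta_M(u)=G_M^0(\bs,u)-G(\bs,u),\qquad\phi_M(\delta)=\delta M^{-1/2}\sigma(\delta\vee M^{-1}).
\]
For any nonrandom positive $\delta\to0$, the processes $u\mapsto\Delta_M(\delta u)/\phi_M(\delta)$ are tight for locally uniform convergence. If $\delta\ge1/M$, their moments of every order at each fixed $u$ are bounded.
\end{lm}

\subsubsection*{Proof of Lemma~\ref{l5}}
For $\|u\|,\|u'\|\le R$, with $C$ depending on $R$,
\begin{equation}\label{hol}
\|X\|\,|\psi(\varepsilon-\delta X^\top u)-\psi(\varepsilon-\delta X^\top u')|\le C\delta\chi_\delta(\varepsilon)(1+\|X\|)^2\|u-u'\|^\alpha .
\end{equation}
Use the mean value theorem if $|\varepsilon|\ge\delta(1+2R\|X\|)$, and H\"older continuity otherwise.

Let $h=\delta\vee M^{-1}$. By \eqref{chi}, $h^{\alpha-1}\le C\sqrt M\sigma(h)$. Split each summand according to whether $|\varepsilon|<1/M$, and center the two parts separately. The part with $|\varepsilon|<1/M$ has expected $\alpha$-H\"older seminorm at most $C\delta h^{\alpha-1}/M\le C\phi_M(\delta)$. After normalization it is tight by the Arzel\`a--Ascoli theorem.

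On the other part $\chi_\delta=\chi_h$, and $\E[\chi_h(\varepsilon)^j\mid X]\le C\sigma(h)^jM^{j/2-1}$ for $j\ge2$. By Rosenthal's inequality, its increments have $j$-th moment at most $C\phi_M(\delta)^j\|u-u'\|^{j\alpha}$. Kolmogorov's criterion applies with $j\alpha>p$. If $\delta\ge1/M$, then $h=\delta$ and this moment bound holds without splitting. \done

\section*{Proof of Theorem~\ref{t1}}

Put $D=4/\kappa$ and $C_0=\lceil K+2+D^2+4(\Lambda D+1)^2\rceil$. Let $\zeta=0$ in case (a) and $\zeta=(\zeta_NN^{-1/2})^{1/2}$ in case (b). In case (b), $\zeta_N=o(\zeta)$ and $\zeta=o(N^{-1/2})$.

\paragraph{Step 1: one event for all rounds.}
In case (a), \eqref{mono} and $d_M\ge\log M$ give $\pi_M(\eta/M)+(\eta/M)^\alpha\le C_\eta\rho_n$ for each fixed $\eta>0$. Lemmas~\ref{l2}(v) and \ref{l3}(iii) then yield, for $M\in\{n,N\}$ and $\bar\beta\in\{\bs,\bo\}$,
\[
\sup_{0\neq u\in\mathcal U_{1/2}}\|G^0_M(\bar\beta,u)-G(\bar\beta,u)\|_{(s)}/\|u\|=O_p(\rho_n).
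\]
In case (b), \eqref{chi} gives $\pi_n(b)+b^k\le C\rho_n$. Also $\pi_N(h_N)\le Ch_N\sigma(h_N)\le C\rho_n$, because $h\sigma(h)$ increases and $\sigma$ does not increase. By Lemma~\ref{l2}(iii) and (iv), w.h.p.
\[
\|G^b_n-G\|_{(s)}\le C\rho_n\|u\|,\qquad\|G^0_N-G\|_{(s)}\le C\rho_n\|u\|+C\zeta_N .
\]

Let $y=\nabla\R_N(\bo)$, so that $y_S=0$. Combine these bounds with Lemmas~\ref{l2}(i), \ref{l2}(ii) and \ref{l3}(ii). In both cases there is a nonrandom $\iota\to0$ such that, w.h.p., \eqref{curv} holds with $R=1/2$ at $\bs$ and at $\bo$, and
\begin{gather}
\|G_N^0(\bo,u)-G^b_n(\bo,u)\|_{(s)}\le\iota(\theta\|u\|+\zeta)\quad\text{for }u\in\mathcal U_{1/2},\label{g1}\\
\|y\|_\infty\le\iota\lambda,\qquad\min_{l\in S}|\bo_l|\ge\lambda/\iota,\qquad\|\bo-\bs\|\le\iota\sqrt m\lambda .\label{g2}
\end{gather}
We work on this event with $n$ large.

\paragraph{Step 2: the iterates stay sparse.}
Call $(\beta,\mu)$ \emph{admissible} if $|S\cup\supp\beta|\le s$ and $\|\beta-\bo\|\le D\sqrt m\mu$. For $\mu\le\lambda_0$, this implies $\beta-\bo\in\mathcal U_{1/2}$.

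The pair $(\beta^0,\lambda_0)$ is admissible w.h.p. For the second kind of pilot, this follows from \eqref{g2}. For the LASSO, note that $\nabla\R_n^b(\bs)=-\xi_n+z$, where $z=0$ in case (a) and $z=\E_n[g_b(\varepsilon)X]$ in case (b). In the latter case \eqref{cen2} gives
\[
\|z\|_{(s)}\le C\{b\pi_n(b)+b^k\}=o(\sqrt m\lambda_0).
\]
Also $\|\xi_n\|_\infty=o_p(\lambda_0)$. Apply Lemma~\ref{l4} at $\bs$ with $A=S$ and $\mu=\lambda_0$. It gives $r\le2\sqrt m\lambda_0/\kappa$ and $s_+\le4(\Lambda D+1)^2m$, and admissibility follows from \eqref{g2}.

Now consider an inner step of round $t+1$. Assume that $(\beta^t,\lambda_t)$ and $(\beta',\mu')$ are admissible. Put
\[
x=\|\beta^t-\bo\|,\quad x'=\|\beta'-\bo\|,\quad\mu=\lambda_{t+1},\quad \omega_l=\mu w(\beta'_l/\mu'),\quad A=S\cup\{l:|\beta'_l|>\mu'\}.
\]
Then $\mu\ge\theta\lambda_t$ and $|A\setminus S|\le(x'/\mu')^2\le D^2m$. We have $\nabla F_t(\bo)=y+z$ with
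\[
z=G^0_N(\bo,\beta^t-\bo)-G^b_n(\bo,\beta^t-\bo).
\]
By \eqref{g1}, \eqref{g2} and $\zeta\le\lambda$,
\[
\|z\|_{(s)}\le\iota(\theta x+\zeta)\le\iota(D+1)\sqrt m\mu,\qquad\|y_A\|\le\iota D\sqrt m\mu,\qquad\|\omega_S\|\le\sqrt m\mu .
\]
So Lemma~\ref{l4} applies at $\bo$, with $r\le2\sqrt m\mu/\kappa$ and $s_+\le4(\Lambda D+1)^2m$. The solution is unique, and it is admissible with level $\mu$. By induction this holds at every step.

\paragraph{Step 3: contraction.}
Let $t_0$ be the first $t$ with $\lambda_t=\lambda$. For $t\le t_0$ we have $\lambda_t\le\lambda_0\theta^{t-1}$, so admissibility gives (i) with $C=D$.

For $t\ge t_0$ we have $\mu=\mu'=\lambda$, and $\|y_A\|\le\iota\lambda|A\setminus S|^{1/2}\le\iota x'$. If $l\in S$ and $\omega_l\neq0$, then $|\beta'_l|<a\lambda$, so $|\beta_l'-\bo_l|\ge\lambda/(2\iota)$. Hence $\|\omega_S\|\le2\iota x'$. If $x'\le\lambda$, then $A=S$ and $\omega_S=0$. Therefore
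\begin{equation}\label{con}
r\le(\iota/\kappa)\big(\theta x+\zeta+3x'\mathbf 1\{x'>\lambda\}\big).
\end{equation}
When $\iota/\kappa\le1/12$, the error after $j$ inner steps is thus at most
\begin{equation}\label{inn}
(\theta x+\zeta)/9+4^{-j}x .
\end{equation}
Since $4^{-J}\le\theta/2$, we get $\|\beta^{t+1}-\bo\|\le\theta x+\zeta/2$. Induction proves (i).

\paragraph{Step 4: the last round.}
By \eqref{rounds}, $\sqrt m\lambda_0\theta^{T-2}\le N^{-1/2}=o(\lambda)$. So $\lambda_{T-1}=\lambda$ and $\|\beta^{T-1}-\bo\|\le(D+1)N^{-1/2}$. By \eqref{inn}, $x'\le\lambda$ throughout round $T$. In its last step $A=S$, and both $r$ and $\|z\|_{(s)}$ are at most $C\iota N^{-1/2}$ by \eqref{g1} and \eqref{con}. Thus $s_+<1$ and $\supp\beta^T\subset S$. Equality follows from \eqref{g2}.

This proves (ii), and (iii) follows from Lemma~\ref{l3}(ii). By the same lemma, the statistic in (iv) equals $\sqrt Nv^\top\widetilde\Sigma^{-1/2}H_{SS}^{-1}\xi_{N,S}+o_p(1)$. The summands have mean zero, variance one and bounded $q$-th moment. Lyapunov's theorem gives (iv). \done

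\medskip
In the remaining proofs, write $u_t=\beta^t-\bs$, $G_M(u)=G^0_M(\bs,u)$ and $H_M=\E_M[\psi'(\varepsilon)XX^\top]$. As $b=0$,
\begin{equation}\label{grad}
\nabla F_t(\bs+u)=G_n(u)-G_n(u_t)+G_N(u_t)-\xi_N .
\end{equation}

\section*{Proof of Theorem~\ref{t2}}

Lemma~\ref{l3}(ii) gives the rate of $\bo$. Here $H=\varkappa I$ with $\varkappa=\E\psi'(\varepsilon)$. Apply Lemma~\ref{l1} to $\min(\psi',B_0)$ with a large constant $B_0$. It gives $H_n\succeq(3\varkappa/4)I$ w.h.p., so $P=I-\varkappa H_n^{-1}$ has operator norm at most one.

W.h.p., $\min_{i\le n}|\varepsilon_i|\ge n^{-2}$ and $\max_{i\le n}\|X_i\|\le\sqrt n$. Also $h_N\sigma(h_N)=O(n^{-25})$. By \eqref{tay} and Lemma~\ref{l2}(i) and (iv), w.h.p., for all $\|u\|\le1/2$,
\[
\|G_n(u)-H_nu\|\le n^6\|u\|^2,\qquad\|G_N(u)-\xi_N-\varkappa u\|\le C\|u\|^2+n^{-20}.
\]

Suppose that $\|u_t\|\le2n^{-10}$. All SCAD weights then vanish, since $\lambda_0\to0$. On the sphere $\|u-Pu_t\|=n^{-13}$, \eqref{grad} gives
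\[
\nabla F_t(\bs+u)=H_n(u-Pu_t)+O(n^{-14}).
\]
The outward derivative is positive there, so by convexity the minimizer lies inside the sphere. Further inner steps solve the same unpenalized problem. Hence $\|u_{t+1}-Pu_t\|\le n^{-13}$. By induction, for all $t\le n$,
\[
\|u_t-P^tu_0\|\le tn^{-13}\le n^{-12}.
\]

The smallest local $|\varepsilon_i|$ is $O_p(1/n)$, and its covariate has $\|X_i\|^2\ge m/2$ w.h.p. Since $\lambda_{\max}(H_n)\ge\psi'(\varepsilon_i)\|X_i\|^2/n$, we get $1/\lambda_{\max}(H_n)=O_p(n^\alpha/m)$. The law of $H_n$ is rotation invariant. So the projection of $u_0$ on its top eigenspace has norm at least $\|u_0\|/n$, except with probability $O(\sqrt m/n)$. For all $t\le T=o(m/n^\alpha)$, w.h.p.,
\[
\|u_t\|\ge\{1-\varkappa/\lambda_{\max}(H_n)\}^Tn^{-11}-n^{-12}\ge n^{-12}.
\]
\done

\section*{Proof of Theorem~\ref{t3}}

\paragraph{(i)} By \eqref{tay}, for $0<\|u\|\le\lambda$,
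\[
\|G_M(u)-H_Mu\|/\|u\|\le C\,\E_M\big[|\varepsilon|^{\alpha-1}\|X\|^2\min(1,\lambda\|X\|/|\varepsilon|)\big].
\]
The mean of the right side tends to zero by dominated convergence. Also $H_M\to H\succ0$ in probability. Therefore
\[
\hat\iota:=\max_{M\in\{n,N\}}\ \sup_{0<\|u\|\le\lambda}\|G_M(u)-Hu\|/\|u\|=o_p(1).
\]
If $\|u_t\|\le\lambda$, the weights are $0$ on $S$ and $\lambda$ elsewhere. By \eqref{grad}, $z=\nabla F_t(\bs)$ satisfies
\[
\|z\|\le\|\xi_N\|+2\hat\iota\|u_t\|\le\|\xi_N\|+2\hat\iota\lambda=o_p(\lambda).
\]
Apply Lemma~\ref{l4} with $s=p+1$, $R=\mu=\lambda$, $A=S$, $y=0$, $\kappa=\lambda_{\min}(H)/2$ and $\Lambda=2\lambda_{\max}(H)$. By induction, w.h.p., for all $t\ge0$ we have $\supp\beta^{t+1}=S$, $\|u_{t+1}\|\le\|z\|/\kappa\le\lambda$, and
\begin{equation}\label{rec}
\big\|u_{t+1,S}-H_{SS}^{-1}[\xi_N+G_n(u_t)-G_N(u_t)]_S\big\|\le C\hat\iota\|u_{t+1}\|.
\end{equation}
The last bound is the stationarity condition on $S$. It follows that $\|u_t\|\le C\|\xi_N\|+(C\hat\iota)^t\|u_0\|$, and then that
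\[
\|u_{T,S}-H_{SS}^{-1}\xi_{N,S}\|\le C\hat\iota\|\xi_N\|+(C\hat\iota)^T\|u_0\|.
\]
Since $\sqrt V\le e^{T/(2c)}$, the right side is $o_p(N^{-1/2})$. The central limit theorem completes the proof.

\paragraph{(ii)} Put $\delta_0=n^{-1/2}$ and $\delta_{t+1}=\phi_n(\delta_t)$. Then $\delta_{t+1}=o(\delta_t)$, and induction gives $\delta_t^{-2}\asymp nV_t$. In particular $N\delta_T^2\asymp V/V_T$. The definition of $\sigma$ also gives
\begin{equation}\label{phi}
\phi_N(\delta)\le CV^{-\alpha/2}\phi_n(\delta),\qquad\phi_n(N^{-1/2})=o(N^{-1/2}).
\end{equation}
Suppose that $u_t=O_p(\delta_t\vee N^{-1/2})$. Since $G_n-G_N=\Delta_n-\Delta_N$, Lemma~\ref{l5}, \eqref{rec} and \eqref{phi} give
\[
u_{t+1,S}=H_{SS}^{-1}\xi_{N,S}+O_p(\delta_{t+1})+o_p(N^{-1/2}).
\]
By induction this holds for all $t<T$. If $V=o(V_T)$, then $\delta_T=o(N^{-1/2})$, which proves (ii).

\paragraph{(iii)} The unpenalized local fit is $\sqrt n$-consistent by Lemma~\ref{lconv}. The proof of (i) with $V=1$ shows that $\beta^0$ is supported in $S$ w.h.p.\ and that $u_{0,S}=H_{SS}^{-1}\xi_{n,S}+o_p(n^{-1/2})$. We may thus restrict all vectors and matrices to $S$, and we drop this subscript.

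Suppose that $V/V_T\not\to0$. Pass to a subsequence with $\sqrt N\delta_T\to c_\star\in(0,\infty]$, choosing $c_\star=\infty$ if $V/V_T$ is unbounded. Then $V\to\infty$, and $N^{-1/2}=o(\delta_t)$ for $t<T$. Define
\[
W_{n,t}(u)=H^{-1}\Delta_n(\delta_tu)/\delta_{t+1},\qquad U_{n,0}=\sqrt nH^{-1}\xi_n,\qquad U_{n,t+1}=W_{n,t}(U_{n,t}).
\]
By \eqref{rec}, \eqref{phi} and the equicontinuity in Lemma~\ref{l5}, $u_t/\delta_t=U_{n,t}+o_p(1)$ for $t<T$, and
\begin{equation}\label{last}
u_T=H^{-1}\xi_N+\delta_TU_{n,T}+o_p(\delta_T).
\end{equation}
Along a further subsequence, $U_{n,0}$ and the $W_{n,t}$ converge jointly in law to $U_0$ and continuous processes $W_t$. Then $U_{n,T}\xrightarrow{\mathcal D}U_T$, where $U_{t+1}=W_t(U_t)$. We claim that
\begin{equation}\label{claim}
\PP(U_T\neq0)>0 .
\end{equation}

The claim implies (iii). If $c_\star=\infty$, then \eqref{last} shows that $\sqrt Nu_T$ is not tight. Let $c_\star<\infty$. The first machine contributes $o_p(1)$ to $\sqrt N\xi_N$, and $U_{n,T}$ depends only on that machine. Hence $\sqrt Nu_T\xrightarrow{\mathcal D}Z+c_\star U_T$, with $Z\sim\mathcal N(0,\widetilde\Sigma)$ independent of $U_T$. The characteristic function of $Z$ has no zeros, so by \eqref{claim} this limit differs from the law of $Z$.

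The difficulty in \eqref{claim} is that all rounds use the same data. Call $t<T$ \emph{early} if $k<3/2$ and $e_t\le1$, or if $k=3/2$ and $t=0$. Call it \emph{late} otherwise. Early indices precede late ones and satisfy $\delta_t\ge1/n$. We show that early rounds are independent in the limit, and that late rounds apply an invertible linear map.

\emph{Early rounds are nondegenerate.} Fix $u\ne0$ and an early $t$, and let $\delta=\delta_t$. Then
\[
\Xi:=X^\top u\,\{\psi(\varepsilon)-\psi(\varepsilon-\delta X^\top u)\}/\delta\ \ge\ c(X^\top u)^2(1+|X^\top u|)^{\alpha-1}\chi_\delta(\varepsilon).
\]
For $k\le3/2$, $\liminf\E[\chi_\delta(\varepsilon)^2\mid X]/\sigma(\delta)^2\ge cf(0\mid X)$. Also $\E\Xi=O(1)$ and $\sigma(\delta)\to\infty$. By Fatou's lemma,
\[
\operatorname{Var}\{u^\top HW_{n,t}(u)\}=\operatorname{Var}(\Xi)/\sigma(\delta)^2
\]
is bounded away from zero. Fourth moments are bounded by Lemma~\ref{l5}. Hence $\PP\{W_t(u)\neq0\}>0$.

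\emph{Early rounds are independent.} For early $t$, let $I_t=\{\delta_t/\log n<|\varepsilon|\le\delta_t\log n\}$ if $k<3/2$, and let $I_0=\{|\varepsilon|\le1/\log n\}$ if $k=3/2$. These events are disjoint for large $n$, and their probabilities tend to zero. Let $I_{-1}$ be the complement of their union. Direct integration gives
\[
\E[\chi_{\delta_t}(\varepsilon)^2\mathbf 1_{I_t^c}\mid X]=o(\sigma(\delta_t)^2)
\]
uniformly in $X$. By \eqref{hol}, multiplying the summands of $W_{n,t}(u)$ by $\mathbf 1_{I_t}$ before centering changes it by $o_p(1)$. The same holds for $U_{n,0}$ and $I_{-1}$.

Fix a linear functional of $U_{n,0}$ and, for each early $t$, a linear functional of finitely many values of $W_{n,t}$. Let $Z_{-1},Z_0,\dots$ be the restricted, uncentered contributions of one observation to these functionals. Each has second moment $O(1/n)$. By Cauchy--Schwarz, $z_t=\E e^{\mathrm iZ_t}-1$ is $O(n^{-1/2})$ for $t=-1$ and $o(n^{-1/2})$ for $t\ge0$. The supports are disjoint, so
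\[
\E e^{\mathrm i\sum_tZ_t}=1+\sum_tz_t=\prod_t(1+z_t)+o(1/n).
\]
The expectation and the product have modulus at most one, so their $n$-th powers differ by $o(1)$. Centering multiplies both by the same factor of modulus one. Thus $U_0$ and the early $W_t$ are mutually independent.

Since $U_0$ is a nondegenerate normal vector, Fubini's theorem and induction give $\PP(U_{t+1}\neq0)>0$ for every early $t$.

\emph{Late rounds are linear.} Put $\varrho=n^{-1/2}\sigma(1/n)$ and $Q_n=(H_n-H)/\varrho$. Let $t$ be late and $\delta=\delta_t$. Then $\delta_{t+1}/(\delta\varrho)\to1$. For fixed $u$, let
\[
\Gamma=X\big[\{\psi(\varepsilon)-\psi(\varepsilon-\delta X^\top u)\}/\delta-\psi'(\varepsilon)X^\top u\big].
\]
By \eqref{tay}, $\|\Gamma\|\le C(1+\|X\|)^3|\varepsilon|^{\alpha-1}\min(1,\delta/|\varepsilon|)$.

If $k<3/2$, then $n\delta\to0$ and $\E\|\Gamma\|\le C\delta^\alpha=o(\varrho)$. If $k\ge3/2$, the part of $\Gamma$ with $|\varepsilon|<1/n$ has mean norm $O(n^{-\alpha})=o(\varrho)$. The rest has second moment at most
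\[
C\int_{1/n}^\infty x^{2\alpha-2}\min(1,\delta^2/x^2)\,dx .
\]
This is $o(1)$ for $k>3/2$. It is $O(\log\log n)$ for $k=3/2$, since then $n\delta\le\sqrt{\log n}$. In all cases $(\E_n-\E)\Gamma=o_p(\varrho)$, so $W_{n,t}(u)=H^{-1}Q_nu+o_p(1)$. In particular $Q_n$ is tight, by Lemma~\ref{l5}. Including it in the joint limit, we get $W_t(u)=H^{-1}Qu$ for all late $t$, where $Q$ is the limit of $Q_n$.

\emph{The matrix $Q$ is invertible.} Let $\mathbb L$ be the span of the matrices $xx^\top$ with $x$ in the support of $X$. It contains $H$, $Q_n$ and $Q$. For $0\neq B\in\mathbb L$, the variable $X^\top BX$ is not a.s.\ zero. Put $\gamma=1/(2-k)>1$. By dominated convergence, as $y\to\infty$,
\[
y^\gamma\,\PP\{\pm\psi'(\varepsilon)X^\top BX>y\}\to(k\alpha)^\gamma\{\tau^\gamma+(1-\tau)^\gamma\}\,\E\big[f(0\mid X)(\pm X^\top BX)_+^\gamma\big].
\]
The two limits are finite and have a positive sum. By Lemma~\ref{lprob}(iv), $\operatorname{tr}(BQ)$ is nondegenerate and stable with index $\gamma\wedge2$. So $|\E e^{\mathrm i\operatorname{tr}(BQ)}|=e^{-\varphi(B)}$, where $\varphi$ is continuous, positive on $\mathbb L\setminus\{0\}$, and homogeneous of degree $\gamma\wedge2$. This function is integrable on $\mathbb L$, so $Q$ has a density there. The determinant is a polynomial on $\mathbb L$ that is nonzero at $H$. Hence $\det Q\neq0$ a.s.

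Late rounds therefore map nonzero vectors to nonzero vectors. This proves \eqref{claim}. \done

\section{Two auxiliary lemmas}

\begin{lm}\label{lconv}
Let $F$ be convex and differentiable on a Euclidean space. Suppose that $\|\nabla F(x)\|<\kappa R$ and that $u^\top\{\nabla F(x+u)-\nabla F(x)\}\ge\kappa\|u\|^2$ for $\|u\|\le R$. Then $F$ has a minimizer, and every minimizer is within $\|\nabla F(x)\|/\kappa$ of $x$.
\end{lm}

Indeed, the radial derivative is positive when $\|\nabla F(x)\|/\kappa<\|u\|\le R$, and by convexity it stays positive beyond $R$.

\begin{lm}\label{lprob}
Let $Z_i$ be i.i.d.\ copies of $Z$, and put $\bar Z=M^{-1}\sum_{i\le M}(Z_i-\E Z)$.
\begin{enumerate}[(i)]
\item (Bernstein) If $\E|Z|^r\le r!\,\varsigma^2B^{r-2}/2$ for all integers $r\ge2$, then for $x>0$,
\[
\PP\big(|\bar Z|>\varsigma\sqrt{2x/M}+Bx/M\big)\le2e^{-x}.
\]
\item (Rosenthal) For $j\ge2$, $\E|M\bar Z|^j\le C_j\{(M\E Z^2)^{j/2}+M\E|Z|^j\}$.
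\item (Kolmogorov) Let $W_n$ be continuous random fields on $\mathbb R^p$ with $W_n(0)=0$. Suppose that, for some $j,c>0$, the bound $\E\|W_n(u)-W_n(u')\|^j\le C\|u-u'\|^{p+c}$ holds on each ball, uniformly in $n$. Then $(W_n)$ is tight for locally uniform convergence.
\item Suppose that $y^\gamma\PP(\pm Z>y)\to c_\pm<\infty$, with $\gamma>1$ and $c_++c_->0$. Let $a_M$ be $M^{1/\gamma}$, $\sqrt{M\log M}$ or $\sqrt M$ according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. Then $M\bar Z/a_M$ converges to a nondegenerate stable law of index $\gamma\wedge2$.
\end{enumerate}
\end{lm}

For (i) and (ii), see \citet[Chapters~2 and 15]{BLM}. For (iii), see \citet[Chapter~16]{Kal}. For (iv), see \citet[Section~XVII.5]{Fel}.

\end{document}
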